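\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Zb}{\overline{\mathbb{Z}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\sel}{\mathsf{select}}

\title{A Short Correctness Proof for Parametric Strategy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parametric strategy iteration, due to Gawlitza, Schwarz and Seidl, computes
least solutions of integer equations for all values of their parameters at
once. The equations may use maximum, minimum, addition, multiplication by
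non-negative constants and tests of non-negativity. The correctness of the
algorithm was established by reduction to earlier results on ordinary
strategy iteration.

We give a short direct proof which relies only on the Knaster--Tarski
theorem. Its central step lowers a set of variables by one and inspects the
first round of the algorithm which exceeded the lowered values. This one step
shows both that each encountered strategy is evaluated within $n$ sweeps over
the $n$ equations, and that its value never overshoots the least solution.
\end{abstract}

\section{Introduction}\label{s:intro}

Interval analysis of integer programs can be expressed by equations whose
least solution provides the best bounds on the program variables. Gawlitza
and Seidl showed that this solution can be computed exactly by iterating over
\emph{max-strategies} \cite{GS07,GS08,GS10}. Such a strategy selects one
argument of every maximum. For programs with parameters, Gawlitza, Schwarz
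and Seidl \cite{GSS14} run the iteration for all parameter settings
simultaneously. Their main theorem concerns $n$ equations, each of which
offers a constant and at most $r$ further alternatives. The algorithm starts
by selecting the constants and changes a choice only for a strict gain. The
theorem states that it returns the least parametric solution after at most
$(r+1)^n$ rounds, although a round makes only $n$ sweeps over the equations
to evaluate its strategy.

The difficulty is that these sweeps start from $\infty$ and move downwards,
whereas the algorithm should approach the least solution from below.

\begin{example}\label{e:intro}
Write $\vee$ for maximum and $\wedge$ for minimum. The equation
\[
\x \;=\; 0\;\vee\;\x\;\vee\;((\x+(-1))\wedge\p)\;\vee\;((\x+1)\wedge\p)
\]
with parameter $\p$ has the least solution $0\vee\p$. If the second
alternative is selected, iteration from $\infty$ stays at $\infty$, which is
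too large. If the third is selected, it produces $\p,\p-1,\p-2,\ldots$ and
never stabilizes. The algorithm avoids both. It moves from the constant to
the last alternative if $\p>0$, and keeps the constant otherwise. \qed
\end{example}

Two facts must therefore be shown for the strategies which actually occur:
the downward iteration stabilizes within $n$ sweeps, and its result is not
too large. The proof in \cite{GSS14} inherits both from \cite{GS08}. The
recent streamlined account of Monniaux and Seidl \cite{MS26} quotes the
second fact from earlier work, and proves stabilization without a bound on
the number of sweeps.

Here we obtain both facts from one argument. Let $\mu$ be the least solution
of the selected equations above the result of the previous round, and let $S$
be the set of variables on which the downward iteration still exceeds $\mu$.
We lower $\mu$ by one on $S$. The first round which exceeded these lowered
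values provides a variable in $S$ whose selected expression is unaffected by
the lowering. Such an expression is unaffected by raising the variables in
$S$ as well. The next sweep therefore removes this variable from $S$. We need
neither a notion of feasible solution nor a separate analysis of a
generalized Bellman--Ford algorithm.

Sections \ref{s:basics} and \ref{s:psi} present the equations, the algorithm
and the theorem. The entire proof is in Section \ref{s:proof}. As a
supplement, Section \ref{s:impl} derives bounds on the number of parameter
regions and, for a fixed number of parameters, on the running time. Earlier
arguments and the ideas we share with them are discussed in Section
\ref{s:related}.

\section{Basic Concepts}\label{s:basics}

We use the setting of \cite{GSS14}. Let $\Zb=\ZZ\cup\{-\infty,\infty\}$, let
$\X$ be a set of $n$ variables, and let $\p_1,\ldots,\p_k$ be parameters.
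\emph{Expressions} are generated by
\[
e\;::=\;a\mid\p_i\mid-\p_i\mid\x\mid e_1\wedge e_2\mid e_1+e_2\mid
e_1\,;e_2\mid c\cdot e_1
\]
with $a\in\Zb$, $\x\in\X$ and an integer $c\ge 0$. The test $u\,;v$ yields
$v$ if $u\ge0$, and $-\infty$ otherwise. Each of the four operators yields
$-\infty$ if one of its arguments is $-\infty$. Moreover,
$u+\infty=\infty+u=\infty$ for $u>-\infty$, $0\cdot\infty=0$, and
$c\cdot\infty=\infty$ for $c>0$. All operators are monotone.

A \emph{parametric system} $\E$ has one equation
\[
\x\;=\;e_{\x,0}\vee e_{\x,1}\vee\ldots\vee e_{\x,r_\x}
\]
for each $\x\in\X$. The expressions $e_{\x,i}$ are the \emph{alternatives} of
$\x$. As in \cite{GSS14}, $e_{\x,0}$ is a constant from $\Zb$; if there is no
such alternative, $-\infty$ is added. We write $|\E|$ for the number of
symbols in $\E$.

An \emph{assignment} is a map $\xi:\X\to\Zb$. Assignments form a complete
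lattice under the pointwise order. For a \emph{parameter setting}
$\pi\in\ZZ^k$, we write $\sem{e}_\pi\,\xi$ for the value of $e$, and $\E_\pi$
for the system with $\pi$ substituted for the parameters.

We use the Knaster--Tarski theorem \cite{Tarski} in the following form. If
$G$ is a monotone self-map of a complete lattice, then there is a least
$\eta$ with $G\eta\le\eta$, and this $\eta$ satisfies $G\eta=\eta$. In
particular, every $\E_\pi$ has a least solution. The \emph{least parametric
solution} of $\E$ is the map $\rho^*:\X\to\ZZ^k\to\Zb$ such that
$\x\mapsto\rho^*\,\x\,\pi$ is the least solution of $\E_\pi$ for each $\pi$.

\section{Parametric Strategy Iteration}\label{s:psi}

The algorithm computes with functions on $\ZZ^k$. A \emph{parametric
operator} is an ordinary operation, such as addition or comparison, applied
pointwise to such functions. For $\rho:\X\to\ZZ^k\to\Zb$, pointwise
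evaluation of an expression $e$ gives a function
$\sem{e}\,\rho:\ZZ^k\to\Zb$. A \emph{parametric strategy} $\sigma$ specifies
an index $\sigma\,\x\,\pi\in\{0,\ldots,r_\x\}$ for all $\x$ and $\pi$. It is
applied through the parametric operator
\[
\sel\;\phi\;(v_0,\ldots,v_m)\;\pi\;=\;v_{\phi(\pi)}(\pi).
\]

Strategies are improved by an operator $\nxt$. We require the following of
$\sigma'=\nxt(\sigma,\rho)$ at every setting $\pi$, where alternatives are
compared by their values $\sem{e_{\x,i}}\,\rho\,\pi$.
\begin{description}
\item[(N1)] If $\sigma'\,\x\,\pi\ne\sigma\,\x\,\pi$, then the new alternative
of $\x$ is strictly larger than the old one.
\item[(N2)] If $\sigma'\,\x\,\pi=\sigma\,\x\,\pi$ for all $\x$, then $\sigma$
selects a largest alternative for every variable.
\end{description}
The operators of \cite{GSS14} always choose a largest alternative, and keep
the current one if it is among the largest. They satisfy (N1) and (N2),
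however the remaining ties are broken. One of them is the \emph{scanning}
operator. For each variable, it takes the current alternative as its
candidate, goes once through the others, and replaces the candidate whenever
it meets a strictly larger value.

\begin{figure}[ht]
\centering
\fbox{$
\begin{array}{l}
\sigma\,\x\,\pi:=0\ \text{ for all }\x,\pi\\
\textbf{repeat}\\
\quad \rho\,\x\,\pi:=\infty\ \text{ for all }\x,\pi\\
\quad \textbf{do } n \textbf{ times}\\
\qquad \textbf{for each }\x\in\X:\quad
 \rho\,\x:=\sel\;(\sigma\,\x)\;
 (\sem{e_{\x,0}}\,\rho,\ldots,\sem{e_{\x,r_\x}}\,\rho)\\
\quad \mathit{old}:=\sigma;\quad \sigma:=\nxt(\sigma,\rho)\\
\textbf{until }\sigma=\mathit{old}\\
\textbf{return }\rho
\end{array}$}
\caption{Parametric strategy iteration (PSI), after \cite{GSS14}.}
\label{f:psi}
\end{figure}

Fig.~\ref{f:psi} shows the algorithm. We call one pass through the outer loop
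a \emph{round}, and one pass through the variables a \emph{sweep}. A sweep
updates the variables in place, in any order. The following is Theorem 1 of
\cite{GSS14}, stated for all operators with (N1) and (N2).

\begin{theorem}\label{t:main}
Let $\E$ be a parametric system with $n$ variables and $r_\x\le r$ for all
$\x$, and let $\nxt$ satisfy \textup{(N1)} and \textup{(N2)}.
\begin{enumerate}
\item PSI terminates after at most $(r+1)^n$ rounds. Each round needs
$O(n\cdot|\E|)$ evaluations of parametric operators and one call of $\nxt$.
For the scanning operator, this call needs $O(|\E|)$ evaluations.
\item PSI returns the least parametric solution of $\E$.
\end{enumerate}
\end{theorem}

\section{Correctness of Parametric Strategy Iteration}\label{s:proof}

We fix a parameter setting $\pi$ and omit it from the notation. Our first
lemma says that an expression which does not react to lowering some variables
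does not react to raising them either.

\begin{lemma}\label{l:flat}
Let $\eta\le\mu\le\xi$ be assignments such that $\eta(\y)<\mu(\y)$ whenever
$\mu(\y)<\xi(\y)$. For every expression $e$,
\[
-\infty<\sem{e}\,\eta=\sem{e}\,\mu
\qquad\text{implies}\qquad
\sem{e}\,\mu=\sem{e}\,\xi .
\]
\end{lemma}

\begin{proof}
We use induction on $e$. If $\sem{e}\,\mu=\infty$, monotonicity suffices, so
let this value be finite. Constants and parameters are trivial, and for
variables the assertion is the hypothesis. Otherwise, let $u_i\le v_i\le w_i$
be the values of the argument $e_i$ under $\eta,\mu,\xi$.
\begin{itemize}
\item $e=e_1\wedge e_2$, say with $v_1\le v_2$. Then
$v_1=u_1\wedge u_2\le u_1$, so $u_1=v_1$. By induction $w_1=v_1$, and hence
$w_1\wedge w_2=v_1$.
\item $e=e_1+e_2$. The equal sums $u_1+u_2$ and $v_1+v_2$ have finite
summands. Thus $u_1=v_1$ and $u_2=v_2$, and induction applies to both
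arguments.
\item $e=e_1\,;e_2$. Here $u_1\ge0$, so the test succeeds under all three
assignments, and induction applies to $e_2$.
\item $e=c\cdot e_1$. Here $u_1>-\infty$. If $c=0$, all three values of $e$
are $0$. If $c>0$, then $u_1=v_1$, and induction applies to $e_1$.\qedhere
\end{itemize}
\end{proof}

Now let PSI run forever by ignoring its exit test. For $t\ge0$, let
$\sigma_t$ be the strategy used at $\pi$ in round $t$, and let $\rho_t$ be
the assignment at $\pi$ after the $n$ sweeps of that round. Let $\rho_{-1}$
be constantly $-\infty$. The alternatives selected in round $t$ define a
monotone map $F_t$ on assignments:
\[
(F_t\,\xi)(\x)\;=\;\sem{e_{\x,\sigma_t(\x)}}\,\xi .
\]
Since all parametric operators act pointwise, an update of $\x$ in round $t$
replaces the current value $\xi(\x)$ with $(F_t\,\xi)(\x)$.

\begin{lemma}\label{l:round}
For every $t\ge0$, the assignment $\rho_t$ is both
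\begin{enumerate}
\item[\textup{(a)}] the greatest fixpoint of $F_t$, and
\item[\textup{(b)}] the least $\eta$ with $\rho_{t-1}\le\eta$ and
$F_t\,\eta\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume the lemma for all rounds before $t$. By Knaster--Tarski, there is a
least assignment $\mu$ as described in (b), and
$\mu=\rho_{t-1}\vee F_t\,\mu$. We have $\rho_{t-1}\le F_t\,\rho_{t-1}$. For
$t=0$ this is trivial, and for $t>0$ it follows from (N1), as $\rho_{t-1}$ is
a fixpoint of $F_{t-1}$. Hence $\rho_{t-1}\le F_t\,\mu$, and so
$\mu=F_t\,\mu$.

Put $\mu_s=\rho_s$ for $s<t$ and $\mu_t=\mu$, so that
$\mu_{-1}\le\mu_0\le\ldots\le\mu_t$. If $0\le j<t$ and
$\sigma_{j+1}(\x)\ne\sigma_j(\x)$, then (N1) gives
\begin{equation}\label{eq:switch}
\mu_j(\x)=(F_j\,\mu_j)(\x)<(F_{j+1}\,\mu_j)(\x)
\le(F_{j+1}\,\mu_{j+1})(\x)=\mu_{j+1}(\x).
\end{equation}
A variable which has kept its value has therefore kept its alternative:
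\begin{equation}\label{eq:keep}
\mu_s(\x)=\mu(\x)\quad\text{implies}\quad\sigma_s(\x)=\sigma_t(\x)
\qquad(0\le s\le t).
\end{equation}

\smallskip\noindent
\textbf{Claim.} \emph{If $\xi\ge\mu$ and $S=\{\y\mid\xi(\y)>\mu(\y)\}$ is
non-empty, then $(F_t\,\xi)(\x)=\mu(\x)$ for some $\x\in S$.}
\smallskip

If $\mu(\x)=-\infty$ for some $\x\in S$, then \eqref{eq:keep} with $s=0$
shows that $\x$ still selects its constant. Thus
$(F_t\,\xi)(\x)=(F_t\,\mu)(\x)=\mu(\x)$.

Otherwise $\mu$ is finite on $S$. Let $\zeta$ equal $\mu-1$ on $S$ and $\mu$
elsewhere. Since $\mu_t\not\le\zeta$, there is a first $s\in\{0,\ldots,t\}$
with $\mu_s\not\le\zeta$. The assignment $\eta=\zeta\wedge\mu_s$ satisfies
$\mu_{s-1}\le\eta$ but not $\mu_s\le\eta$. By the minimality (b) of $\mu_s$,
it cannot satisfy $F_s\,\eta\le\eta$. As $F_s\,\eta\le F_s\,\mu_s=\mu_s$,
there is a variable $\x$ with
\[
\eta(\x)\;<\;(F_s\,\eta)(\x)\;\le\;\mu_s(\x)\;\le\;\mu(\x).
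\]
From $\eta(\x)<\mu_s(\x)$ we get $\zeta(\x)=\eta(\x)<\mu(\x)$. So $\x\in S$,
and the two ends of the chain are consecutive integers. Both weak
inequalities are therefore equalities. Now \eqref{eq:keep} gives
$\sigma_s(\x)=\sigma_t(\x)$, and thus
\[
(F_t\,\eta)(\x)=(F_s\,\eta)(\x)=\mu(\x)=(F_t\,\mu)(\x).
\]
This value is finite, and $\eta$ is strictly below $\mu$ on all of $S$. Lemma
\ref{l:flat} yields $(F_t\,\xi)(\x)=\mu(\x)$, which proves the claim.

\smallskip
Consider the sweeps of round $t$. Initially the current assignment $\xi$ is
constantly $\infty$, so it satisfies $F_t\,\xi\le\xi$ and lies above every
fixpoint of $F_t$. An update produces some $\xi'$ with
$F_t\,\xi\le\xi'\le\xi$, and by monotonicity $\xi'$ has both properties
again. Hence values only decrease, and never fall below $\mu$. If a sweep
starts with $\xi\ne\mu$, it gives the variable $\x$ of the claim a value of
at most $(F_t\,\xi)(\x)=\mu(\x)$. So each sweep shrinks $S$ until it is
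empty, and $n$ sweeps result in $\rho_t=\mu$. This proves (b). It also proves
(a), because the fixpoint $\rho_t$ lies above every fixpoint of $F_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $\xi^*$ be the least solution of $\E_\pi$. Then $F_t\,\xi^*\le\xi^*$ for
all $t$, so (b) and induction give $\rho_t\le\xi^*$.

If $\sigma_{t+1}=\sigma_t$, then by (N2) the fixpoint $\rho_t$ of $F_t$
solves $\E_\pi$, and hence $\rho_t=\xi^*$. In this case $\rho_{t+1}=\rho_t$
by (a), and (N1) excludes all further changes at $\pi$.

If $\sigma_{t+1}\ne\sigma_t$, then $\rho_t\le\rho_{t+1}$ by (b), and the two
differ by \eqref{eq:switch}. By (a), the strategy $\sigma_t$ determines
$\rho_t$. Thus no strategy is repeated before the sequence becomes constant.
There are at most $N=(r+1)^n$ strategies, so $\sigma_N=\sigma_{N-1}$.

Since $N$ does not depend on $\pi$, the exit test succeeds after at most $N$
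rounds. When it succeeds, $\sigma_{t+1}=\sigma_t$ holds at every $\pi$, so
the output is the least parametric solution. Finally, each of the $n$ sweeps
of a round evaluates every alternative once and applies $\sel$ once per
equation. The scanning operator evaluates every alternative once more, and
makes $r_\x$ comparisons and selections for $\x$. This gives the stated
costs.
\end{proof}

\begin{example}
Consider $\x=0\vee(\y+1)$ and $\y=-\infty\vee(\x\wedge\p)$, where $\p$ has a
value $p\ge0$. Rounds $0,1,2$ produce the pairs $(0,-\infty)$, $(0,0)$ and
$(p+1,p)$. At the start of round $2$ we have $S=\{\x,\y\}$ and
$\zeta=(p,p-1)$. The proof takes $s=2$ if $p>0$, and goes back to $s=1$ if
$p=0$. In both cases it finds the variable $\y$, which indeed receives its
final value $\infty\wedge p=p$ in the first sweep. \qed
\end{example}

\section{Implementing the Parametric Operators}\label{s:impl}

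Theorem \ref{t:main} counts parametric operations. To execute them, we follow
\cite{GSS14} in splitting the parameter space along linear inequalities. For
the bounds below, a plain list can replace the region trees used there. We
rely on two standard facts. For fixed $k$, solvability in $\ZZ^k$ of a system
of linear inequalities with integer coefficients is decidable in polynomial
time \cite{Lenstra}. Moreover, $h$ hyperplanes cut $\mathbb{R}^k$ into at
most $\sum_{i=0}^k\binom hi\le(h+1)^k$ open cells
\cite[Section 6.1]{Matousek}.

A \emph{region} is a non-empty subset of $\ZZ^k$ given by a conjunction of
linear inequalities. We run PSI with the scanning operator and maintain a
list of regions which partition $\ZZ^k$, starting with $\ZZ^k$ itself. On
each region, the strategy is constant, and every stored value is $-\infty$,
$\infty$, or an affine function with integer coefficients. During the sweeps,
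only the alternatives selected on that region are evaluated.

Addition and scalar multiplication preserve this format. A minimum, a test or
a step of the scan compares two values. Unless the outcome is the same on all
of $\ZZ^k$, it is decided by an inequality $a\cdot\pi\le b$ with
$a\in\ZZ^k\setminus\{0\}$ and $b\in\ZZ$. We then split the region by
$a\cdot\pi\le b$ and $a\cdot\pi\ge b+1$, and discard a part if it has no
integer point.

Let $h$ be the number of distinct inequalities encountered in this run, and
$d$ the largest number of strategies encountered at any one setting. Let
$m_\vee$, $m_\wedge$ and $m_;$ count the occurrences of the respective
operators in $\E$.

\begin{theorem}\label{t:impl}
This implementation represents the least parametric solution with at most
\[
\min\bigl\{\,2^{d\,(m_\vee+(n+1)\,m_\wedge+m_;)},\;(h+1)^k\,\bigr\}
\]
regions, on each of which every variable is affine or constantly $\pm\infty$.
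For fixed $k$, its running time is polynomial in $d$, $h$ and the bit size
$L$ of $\E$.
\end{theorem}

\begin{proof}
By the proof of Theorem \ref{t:main}, there are $d$ rounds. If
$\sigma_t(\x)\ne0$, then $\rho_t(\x)>-\infty$ by \eqref{eq:keep}. The
selected alternative has a value of at least $\rho_t(\x)$ throughout round
$t$, so none of its tests fails. Hence only minima split regions during the
sweeps. In one round, the region of a given setting is thus split at most
$n\,m_\wedge$ times by the sweeps, and at most $m_\vee+m_\wedge+m_;$ times by
$\nxt$. This gives the first bound.

The hyperplanes $a\cdot\pi=b+\frac12$ of the $h$ inequalities contain no
integer point. Two settings in the same open cell are never separated, so the
list never has more than $(h+1)^k$ entries.

Each round restarts from $\infty$ and performs $O(n|\E|)$ operations per
region. Each operation adds at most $L$ to the maximal bit length of a
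coefficient, so all numbers have $O(n|\E|L)$ bits. A region is described by
at most $h$ inequalities. For fixed $k$, each of the
$O(d\,n\,|\E|\,(h+1)^k)$ steps therefore takes polynomial time.
\end{proof}

These are the bounds of Theorems 2(1) and 3 of \cite{GSS14}, with
inequalities counted in the run just described. The explicit bound on the
occurring numbers in Theorem 2(2) of that paper is neither needed nor
reproved here.

\section{Related Work}\label{s:related}

The algorithm and Theorem \ref{t:main} are due to Gawlitza, Schwarz and Seidl
\cite{GSS14}, who also remark that improvements need not be locally optimal.
From them we take the reduction to a single parameter setting and the
counting arguments of Section \ref{s:impl}. For a single setting, they invoke
the correctness of ordinary strategy iteration, developed by Gawlitza and
Seidl \cite{GS07,GS08,GS10}. There, greatest solutions of the selected
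systems are computed by a generalized Bellman--Ford algorithm, and are shown
to be lower bounds on the least solution. Lemma \ref{l:round} replaces both
ingredients. It concerns only the strategies which occur in a run, and does
not provide a solver for arbitrary systems without maxima.

The established way to justify greatest solutions in max-strategy iteration
is through \emph{feasibility}; see \cite{GM11,GS12} for versions over the
reals. One defines feasible solutions, proves that improvement preserves
feasibility, and proves that a feasible solution is the greatest one. Our
proof maintains no such invariant, since it appeals directly to the
minimality of the result of an earlier round. Lemma \ref{l:flat} does have a
counterpart in that theory. It is an integer version, with tests and infinite
values, of a property of monotone order-concave maps
\cite[Lemma 7]{GS12}.

The closest recent work is by Monniaux and Seidl \cite{MS26}. Their Lemmas 1
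and 2 give the outer argument which we also use: strategies do not repeat,
and the values stay below the least solution. The latter is proved under the
hypothesis that each selected system has only one solution above the improved
values. For integer systems, they quote this hypothesis from earlier work.
Their Theorem 1 shows that downward iteration terminates. It admits more
operators than we do, but gives no bound on the number of sweeps. Its proof
contains the observation, used in our claim, that a variable of value
$-\infty$ has never been switched. For the operators of Section
\ref{s:basics}, Lemma \ref{l:round} establishes their hypothesis together
with the bound of $n$ sweeps.

Testing a fixpoint for minimality by lowering a set of coordinates is the
basis of the theory of Baldan, Eggert, K\"onig and Padoan \cite{BEKP23}. They
apply it to strategy iteration in which choices change only for a strict gain
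\cite{BEKP22}. Their results concern least fixpoints of non-expansive maps
over MV-chains. Here, sums, scalar multiples and tests need not be
non-expansive, and $\rho_t$ need not be the least fixpoint of $F_t$. Finally,
showing that every sweep settles a further variable is the classical pattern
for shortest paths \cite{Bellman}. Our contribution is the way in which the
claim in Lemma \ref{l:round} finds this variable.

\section{Conclusion}\label{s:conc}

We have derived the termination bound and the correctness of parametric
strategy iteration from one induction on expressions and one induction on
rounds. The downward iteration is compared directly with the least fixpoint
above the previous result, so that its speed and its precision follow
together.

Of the alternatives $e_{\x,i}$ with $i\ge1$, the proof of Theorem
\ref{t:main} uses only monotonicity and Lemma \ref{l:flat}. It therefore
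applies to every extension of the expression language which retains these two
properties. Integer division is not such an extension, as
$\lfloor\x/2\rfloor$ at the values $0,1,2$ shows.

\end{document}
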